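# Computing Restricted Tolls on Parallel Edges with Convex Latencies in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tolls that minimize the total travel time of a Wardrop equilibrium when only some edges may be tolled. For parallel edges with convex latencies, Harks, Kleinert, Klimm and Möhring achieve an additive error of $\varepsilon$ in time polynomial in $1/\varepsilon$. They obtain time polynomial in $\log 1/\varepsilon$ only under an additional inverse concavity property. We remove this condition. Our algorithm works for all nondecreasing convex Lipschitz latencies given by an evaluation oracle, and it allows arbitrary linear packing constraints on the tolls. With edge-wise toll caps, it extends to series compositions of parallel-path networks. We then show that these are exactly the single-commodity topologies on which such a running time is possible in the oracle model. On every other network without redundant edges, $\Omega(\varepsilon^{-1/2})$ evaluations are needed, even with one tollable edge. The same bound holds on three parallel edges if convexity is relaxed to monotonicity of $x^\rho\ell'(x)$, for any fixed $\rho>0$.

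## 1 Introduction

Drivers who choose their routes selfishly settle in a Wardrop equilibrium [16], whose total travel time can be far from minimal. Marginal cost tolls remove this loss if every road can be priced [4]. A toll authority usually has less freedom: some roads must remain free, and the charges on the others may be limited. Finding the best admissible tolls is then a non-convex bilevel problem.

The basic case is a network of parallel edges, such as a highway with free and priced lanes. Harks, Kleinert, Klimm and Möhring [10] showed that the cost is non-convex in the demand sent over the free edges, even while the set of used edges stays the same. Their polynomial algorithm therefore needs a condition that couples the latency functions of different edges. The condition can fail for quadratic latencies. They could also not establish it for the full family of Bureau of Public Roads (BPR) functions $t_e(1+\gamma_e x^4)$, the standard model of road traffic.

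We show that no such condition is needed, and we determine the networks to which the resulting running time extends.

### 1.1 Related Work

Hoefer, Olbrich and Skopalik [11] proved that tolling a given subset of edges optimally is NP-hard for two commodities and affine latencies. They gave an exact polynomial algorithm for parallel edges with affine latencies. Bonifaci, Salek and Schäfer [5] extended the algorithmic result to edge-wise toll caps by solving several convex programs. Jelinek, Klaas and Schäfer [12] extended it to users with different sensitivities to tolls. Both extensions require affine latencies.

The closest work is [10], whose statements we cite by their numbers in the preprint. It considers $m$ parallel edges, a demand $d$, and increasing convex latencies bounded by $K$. The latencies, their derivatives and their inverses are assumed to be $\kappa$-Lipschitz. Theorem 3.12 of [10] achieves additive error $\varepsilon$ in time $\mathsf{poly}(m,K,\kappa,d,1/\varepsilon)$. Theorem 4.7 achieves time $\mathsf{poly}(m,\log K,\log\kappa,\log d,\log 1/\varepsilon)$ under the *inverse concavity property*. This property asks that $\ell_e^{-1}(L(\cdot))$ be concave for each tollable edge $e$, where $L(\cdot)$ is the equilibrium latency of the free edges as a function of their demand. Optimal tolls can be irrational [10], so some error is unavoidable when the output is rational.

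Other objectives have been studied on larger classes of networks. Basu, Lianeas and Nikolova [3] minimize the number of tolled edges on series-parallel networks. Anjos and Neto [1] give single-level formulations of revenue maximization with affine latencies and downward closed toll sets.

We borrow several ideas. Describing an equilibrium by its common cost and enumerating the sets of used edges follows [5, 10, 11]. Discounting all prices by a common factor to gain robustness comes from mechanism design, where it is attributed to Nisan; see [2, 14]. Hiding a small bump in a flat revenue curve is a standard way to prove lower bounds for pricing; see [13, 15]. Our structural lemma on networks is a variant of the forbidden-subgraph descriptions of series-parallel networks [6, 8].

### 1.2 Results and Paper Outline

Section 2 introduces the model. Section 3 proves the main result, Theorem 3.9. For parallel edges with nondecreasing convex latencies that are $\kappa$-Lipschitz and bounded by $K$, we compute tolls with additive error $\varepsilon$ in time polynomial in the input length, $\log K$, $\log\kappa$ and $\log 1/\varepsilon$. This is the running time of [10, Theorem 4.7] without the inverse concavity property. It improves the dependence of [10, Theorem 3.12] on $K,\kappa,d$ and $1/\varepsilon$ exponentially. We also drop all assumptions on derivatives and inverses, and we allow any system of packing constraints on the tolls.

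The proof uses the latencies of the edges as variables and dualizes the demand constraint. The Lagrangian is not convex. However, for a fixed set of used edges it is convex wherever the common cost is at most the multiplier, and the rest of its domain can be discarded without loss.

Section 4 gives two extensions. The first covers toll caps on *chains of bundles*, that is, series compositions of networks that consist of disjoint parallel paths. The second covers finitely many classes of heterogeneous users on parallel edges with support constraints. Thus, up to the error $\varepsilon$, the algorithmic results of [5, 11, 12] quoted above all carry over from affine to convex latencies.

Section 5 shows that the hypotheses on the network and on convexity are sharp when latencies are given by an oracle. Consider any single-commodity network in which every edge lies on a simple source–sink path and which is not a chain of bundles. We prove that it requires $\Omega(\varepsilon^{-1/2})$ queries, even under the smoothness assumptions of [10]. The same holds for three parallel edges if $x^\rho\ell_e'(x)$ is only required to be nondecreasing for some fixed $\rho>0$. Convexity is the case $\rho=0$.

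## 2 Preliminaries

We are given a directed network $G=(V,E)$ with $m$ edges, a source $s$, a sink $t$ and a rational demand $d>0$. Each edge has a continuous nondecreasing latency function $\ell_e\ge0$. The cost of a flow $f$ is $C(f)=\sum_e f_e\ell_e(f_e)$. A flow is an *equilibrium* for tolls $\tau$ if it uses only paths that are shortest with respect to $\ell_e(f_e)+\tau_e$. Equilibria exist, and their edge flows are unique if the latencies are strictly increasing [4]. We write $a^+=\max\{a,0\}$, coordinatewise for vectors.

The feasible tolls form a *packing set*
$$\mathcal T=\{\tau\in\mathbb R^E_{\ge0}: A\tau\le r\},$$
where $A$ and $r$ are nonnegative and rational. Such a set is downward closed. Examples are *support constraints* ($\tau_e=0$ outside a set $T$ of tollable edges), *caps* ($\tau_e\le\theta_e$ with $\theta_e\in[0,\infty]$), and budgets on sums of tolls. Let $N$ be the encoding length of $A$, $r$ and $d$.

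Let $\mathrm{OPT}$ be the infimum of $C(f)$ over all $\tau\in\mathcal T$ and all equilibria $f$ for $\tau$. A vector $\tau\in\mathcal T$ is *$\varepsilon$-optimal* if **every** equilibrium for $\tau$ costs at most $\mathrm{OPT}+\varepsilon$. We assume $0<\varepsilon\le1$.

**Assumption 2.1.** *There are given $K,\kappa\in\mathbb N$ such that, on $[0,d]$, each $\ell_e$ is nonnegative, nondecreasing, convex, $\kappa$-Lipschitz and at most $K$. An oracle returns $\ell_e(x)$ with error at most $2^{-p}$, in time polynomial in $p$ and the encoding length of $x$.*

On parallel edges, all used edges of an equilibrium $f$ for $\tau$ have the same value $L=\ell_e(f_e)+\tau_e$, which we call its *level*. Writing $\ell(f)=(\ell_e(f_e))_{e\in E}$, we have for every feasible flow $h$
$$(\ell(f)+\tau)\cdot(h-f)\ge0,\qquad C(f)=Ld-\tau\cdot f. \tag{1}$$

**Lemma 2.2.** *On parallel edges, let $f$ be an equilibrium for some $\tau'\in\mathcal T$. Put $L=\max\{\ell_e(f_e):f_e>0\}$ and $\tau_e=(L-\ell_e(f_e))^+$. Then $\tau\in\mathcal T$, and $f$ is an equilibrium for $\tau$ with level $L$.*

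*Proof.* The level of $f$ under $\tau'$ is at least $L$. Hence $\tau'_e\ge L-\ell_e(f_e)$ for all $e$, which gives $\tau\le\tau'$. Moreover, $\ell_e(f_e)+\tau_e\ge L$ for all $e$, with equality on used edges. ∎

We use the following standard consequence of the ellipsoid method [9, Section 4.3], applied within the affine hull of $W$.

**Fact 2.3.** *Let $W$ be a nonempty polytope given by rational inequalities. Let $F:W\to[-B,B]$ be convex, $B$-Lipschitz, and exactly computable at rational points in polynomial time. Then a rational $z\in W$ with $F(z)\le\min_W F+\xi$ can be found in time polynomial in the encoding length of $W$, $\log B$ and $\log1/\xi$.*

## 3 A Polynomial Algorithm for Parallel Edges

In this section $G$ consists of parallel edges. We divide flows by $d$, and latencies and tolls by $K+\kappa d$. Afterwards $d=1$, and all latencies are $1$-Lipschitz with values in $[0,1]$. The target error becomes $\varepsilon/(d(K+\kappa d))$, which we again call $\varepsilon$.

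We first solve the problem for latencies of a convenient form, and reduce the general case to it in Section 3.4. For rational $0<\delta\le1/4$, call $\ell:[0,\infty)\to\mathbb R_{\ge0}$ *$\delta$-regular* if

- $\ell$ is convex, its difference quotients lie in $[\delta,2]$, and $\ell(1)\le2$;
- $\ell$ and $\ell^{-1}$ can be evaluated exactly at rational points, in time polynomial in the encoding lengths of $\delta$ and the argument.

Throughout Sections 3.1–3.3, all latencies are $\delta$-regular.

### 3.1 Problem Parameterization

Let $b_e=\ell_e(0)$, number the edges so that $b_1\le\dots\le b_m$, and put $b_{m+1}=2$. Define $g_e(y)=\ell_e^{-1}(y)$ for $y\ge b_e$ and $g_e(y)=0$ for $y<b_e$. On $[b_e,\infty)$ the function $g_e$ is concave, with slopes in $[1/2,1/\delta]$. In particular, $g_e(y)\le2/\delta$ for $y\le2$.

A *state* is an element $z=(L,\tau)$ of
$$Z=\{(L,\tau): b_1\le L\le2,\ \tau\in\mathcal T,\ \tau_e\le(L-b_e)^+\text{ for all }e\}.$$
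For $k=1,\dots,m$, let $Z_k$ be the set of states with $b_k\le L\le b_{k+1}$. It is a polytope, because on $Z_k$ the last constraints read $\tau_e\le L-b_e$ for $e\le k$ and $\tau_e=0$ for $e>k$. With a state we associate
$$y_e=L-\tau_e\in[0,2],\qquad x_e(z)=g_e(y_e),\qquad D(z)=\sum_e g_e(y_e),\qquad C(z)=\sum_e y_e\,g_e(y_e).$$
The flow $x(z)$ is the equilibrium for $\tau$ at demand $D(z)$, and its cost is $C(z)$. Let
$$\mathrm{OPT}_k=\min\{C(z):z\in Z_k,\ D(z)=1\},\qquad\min\emptyset=\infty.$$

**Lemma 3.1.** *We have $\mathrm{OPT}=\min_k\mathrm{OPT}_k$. If $z=(L,\tau)$ is a state with $D(z)\ge1$, then the equilibrium for $\tau$ at demand $1$ costs at most $C(z)$.*

*Proof.* If $D(z)\ge1$, choose $L'\le L$ with $\sum_e g_e(L'-\tau_e)=1$. The flow $(g_e(L'-\tau_e))_{e}$ is the equilibrium at demand $1$, and it is at most $x(z)$ on every edge. This proves the second claim and $\mathrm{OPT}\le\min_k\mathrm{OPT}_k$.

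Conversely, let $f$ be an equilibrium for feasible tolls. The pair $z=(L,\tau)$ of Lemma 2.2 is a state with $x(z)=f$. ∎

Our choice of variables is suggested by the example that obstructs the approach of [10].

**Example 3.2.** In [10, Example 4.4], a free edge with latency $x^2+1$ competes with two tollable edges. If the free edge carries $x\le1/8$, the best attainable cost is
$$1-x-22x^2+47x^3+552x^4,$$
which is concave near $0$. In terms of $w=L-1=x^2$, the same cost is
$$1-w^{1/2}-22w+47w^{3/2}+552w^2,$$
and every term is convex.

### 3.2 Convexity of the Lagrangian

We dualize the constraint $D(z)=1$. For $\lambda\ge b_1$, define
$$\Phi_\lambda(z)=C(z)+\lambda(1-D(z))=\lambda+\sum_e(y_e-\lambda)\,g_e(y_e).$$

**Lemma 3.3.** *For every $k$, the function $\Phi_\lambda$ is convex on $Z_k\cap\{L\le\lambda\}$.*

*Proof.* On this set, the terms with $e>k$ vanish. For $e\le k$, the quantity $y_e$ is linear in $z$ and lies in $[b_e,\lambda]$. So it suffices to show that $(\lambda-y)g(y)$ is concave on $[b_e,\lambda]$, where $g=g_e$.

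Let $y=\theta y'+(1-\theta)y''$ with $y',y''\in[b_e,\lambda]$ and $\theta\in[0,1]$. Since $g$ is concave and $\lambda-y\ge0$,
$$\begin{aligned}
(\lambda-y)g(y)&\ge(\lambda-y)\big(\theta g(y')+(1-\theta)g(y'')\big)\\
&=\theta(\lambda-y')g(y')+(1-\theta)(\lambda-y'')g(y'')+\theta(1-\theta)(y'-y'')\big(g(y')-g(y'')\big).
\end{aligned}$$
The last term is nonnegative because $g$ is nondecreasing. ∎

The next lemma disposes of the region $L>\lambda$, where convexity may fail.

**Lemma 3.4.** *Let $z=(L,\tau)$ be a state and $b_1\le\lambda\le L$. Put $\tau'_e=(\tau_e-L+\lambda)^+$. Then $z'=(\lambda,\tau')$ is a state, and $\Phi_\lambda(z')\le\Phi_\lambda(z)$.*

*Proof.* We have $\tau'\le\tau$, so $\tau'\in\mathcal T$. If $\tau'_e>0$, then $0<\tau_e\le L-b_e$, and hence $\tau'_e\le\lambda-b_e$. Thus $z'$ is a state.

Its variables are $y'_e=\lambda-\tau'_e=\min\{y_e,\lambda\}$. The terms of $\Phi_\lambda$ with $y_e\le\lambda$ do not change. The other terms were nonnegative and become zero. ∎

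For $\lambda\ge b_1$, define
$$W_k(\lambda)=\big\{(L,\tau)\in Z:\min\{\lambda,b_k\}\le L\le\min\{\lambda,b_{k+1}\}\big\}.$$
This set is nonempty, and it has one of two forms:
$$W_k(\lambda)=\begin{cases}Z_k\cap\{L\le\lambda\}&\text{if }\lambda\ge b_k,\\ Z_j\cap\{L=\lambda\}&\text{if }b_j\le\lambda\le b_{j+1}\text{ with }j<k.\end{cases}\tag{2}$$
In both cases it is a polytope on which $\Phi_\lambda$ is convex.

**Lemma 3.5.** *For all $k$ and all $\lambda\ge b_1$, we have $\min_{W_k(\lambda)}\Phi_\lambda\le\mathrm{OPT}_k$.*

*Proof.* Let $z=(L,\tau)\in Z_k$ with $D(z)=1$, so that $\Phi_\lambda(z)=C(z)$. If $L\le\lambda$, then $z\in W_k(\lambda)$. Otherwise $\lambda<b_{k+1}$, and the state $z'$ of Lemma 3.4 lies in $W_k(\lambda)$. ∎

### 3.3 Searching for the Multiplier

Fix an accuracy $0<\xi\le1$ and put $\Lambda=2+4/\delta$. On $[b_e,2]$, the function $(y-\Lambda)g_e(y)$ is nonincreasing, since almost everywhere its derivative is at most $2/\delta-(4/\delta)/2=0$. Hence $(b_{k+1},0)$ minimizes $\Phi_\Lambda$ over $W_k(\Lambda)=Z_k$.

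For fixed $k$, set $z(\Lambda)=(b_{k+1},0)$. For $b_1\le\lambda<\Lambda$, let $z(\lambda)$ be the $\xi$-approximate minimizer of $\Phi_\lambda$ over $W_k(\lambda)$ given by Fact 2.3. By Lemma 3.5,
$$\Phi_\lambda(z(\lambda))\le\mathrm{OPT}_k+\xi\qquad(b_1\le\lambda\le\Lambda).\tag{3}$$

**Algorithm 1.** For each $k$ with $D(b_{k+1},0)\ge1$, do the following.

1. In the list $b_1,\dots,b_m,\Lambda$, find consecutive entries $\lambda^-,\lambda^+$ with $D(z(\lambda^-))<1\le D(z(\lambda^+))$.
2. Bisect $[\lambda^-,\lambda^+]$, preserving these two inequalities, until $\lambda^+-\lambda^-\le\xi$. Put $z^\pm=z(\lambda^\pm)$.
3. Bisect the segment $[z^-,z^+]$, keeping $D<1$ at one end and $D\ge1$ at the other, until the latter end $z_k$ satisfies $D(z_k)\le1+\xi/\Lambda$.

Return a state $z_k$ of least cost.

**Proposition 3.6.** *Algorithm 1 returns a state $z$ with $1\le D(z)\le1+\delta$ and $C(z)\le\mathrm{OPT}+3\xi$. Its running time is polynomial in $m$, $N$ and the encoding lengths of $\delta$ and $\xi$.*

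*Proof.* On $Z_k$ we have $D\le D(b_{k+1},0)$, so every skipped index has $\mathrm{OPT}_k=\infty$. The index $m$ is not skipped, because $g_1(2)\ge1$.

Fix an index $k$ that is processed. Since $W_k(b_1)=\{(b_1,0)\}$, we have $D(z(b_1))=0$. Also $D(z(\Lambda))\ge1$. Hence Step 1 succeeds, say with $\lambda^-$ the $j$th entry of the list.

By (2), both $z^-$ and $z^+$ lie in the convex set $Z_{\min\{j,k\}}\cap\{L\le\lambda^+\}$. By Lemma 3.3, $\Phi_{\lambda^+}$ is convex on this set. Inequality (3) gives $\Phi_{\lambda^+}(z^+)\le\mathrm{OPT}_k+\xi$ and
$$\Phi_{\lambda^+}(z^-)=\Phi_{\lambda^-}(z^-)+(\lambda^+-\lambda^-)(1-D(z^-))\le\mathrm{OPT}_k+2\xi.$$
Thus $\Phi_{\lambda^+}\le\mathrm{OPT}_k+2\xi$ on the whole segment $[z^-,z^+]$, and
$$C(z_k)=\Phi_{\lambda^+}(z_k)+\lambda^+(D(z_k)-1)\le\mathrm{OPT}_k+3\xi.$$
The claimed bounds follow from Lemma 3.1 and $\xi/\Lambda\le\delta$.

It remains to bound the running time. Step 2 takes $O(\log(\Lambda/\xi))$ iterations. Parameterize the segment of Step 3 by $[0,1]$. Then $D$ is $(2m/\delta)$-Lipschitz along it, so Step 3 takes $O(\log(m\Lambda/(\delta\xi)))$ iterations. All multipliers have polynomial encoding length. For $\lambda\le\Lambda$, the absolute value and the Lipschitz constant of $\Phi_\lambda$ on $Z$ are polynomial in $m/\delta$. Hence each use of Fact 2.3 takes polynomial time. ∎

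### 3.4 Arbitrary Convex Latencies

We return to latencies that satisfy Assumption 2.1, normalized as above.

**Lemma 3.7.** *Let $\delta=1/M$ for an integer $M\ge4$. For each edge there is a $\delta$-regular function $\tilde\ell$, evaluated with the help of the oracle, such that $|\tilde\ell-\ell|\le4\delta$ on $[0,1]$.*

*Proof.* For $i=0,\dots,M$, let $w_i\ge0$ be a rational with $O(\log M)$ bits and $|w_i-\ell(i\delta)|\le\delta^3/2$. These numbers are requested from the oracle only when needed and are then stored. Set
$$\tilde\ell(i\delta)=w_i+i\delta^2+i^2\delta^3.$$
Interpolate linearly, and continue the last piece to infinity.

The second differences of $w_i$ are at least $-2\delta^3$, so those of $\tilde\ell(i\delta)$ are nonnegative. The first differences of $w_i$ lie in $[-\delta^3,\delta+\delta^3]$, so those of $\tilde\ell(i\delta)$ lie in $[\delta^2,\delta+3\delta^2]$. Thus $\tilde\ell$ is convex with slopes in $[\delta,2]$.

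On $[0,1]$, interpolation contributes an error of at most $\delta$, the oracle at most $\delta^3/2$, and the added terms at most $2\delta$. The total is at most $4\delta$, and so $\tilde\ell(1)\le2$. To evaluate $\tilde\ell^{-1}$, find the correct piece by binary search over $i$. ∎

If some latencies are flat, a tiny perturbation can change the equilibrium cost of a toll vector substantially. A small discount on all tolls prevents an increase.

**Lemma 3.8.** *Let $0<\eta<1$. Let $\ell$ and $\hat\ell$ be two families of nondecreasing latencies with $|\ell_e-\hat\ell_e|\le\eta^2$ on $[0,1]$, and let $\tau\in[0,2]^E$. If $f$ is an equilibrium for $(\ell,\tau)$ and $h$ is an equilibrium for $(\hat\ell,(1-\eta)\tau)$, then*
$$\hat\ell(h)\cdot h\le\ell(f)\cdot f+5\eta.$$

*Proof.* Add the variational inequalities (1) of the two equilibria and use monotonicity:
$$\eta\,\tau\cdot(h-f)\ge(\hat\ell(h)-\ell(f))\cdot(h-f)\ge-\eta^2\|h-f\|_1\ge-2\eta^2.$$
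Thus $\tau\cdot h\ge\tau\cdot f-2\eta$.

Let $L$ and $\hat L$ be the levels of $f$ and $h$. Both flows have value $1$, so some edge has $f_e>0$ and $h_e\le f_e$. For this edge, $\hat L\le\hat\ell_e(h_e)+\tau_e\le L+\eta^2$. By (1),
$$\hat\ell(h)\cdot h=\hat L-(1-\eta)\,\tau\cdot h\le(L-\tau\cdot f)+\eta^2+\eta\,\tau\cdot f+2\eta\le\ell(f)\cdot f+5\eta.\qquad∎$$

We can now prove the main result.

**Theorem 3.9.** *Let $G$ be a network of parallel edges whose latencies satisfy Assumption 2.1, and let $\mathcal T$ be a packing set. Then an $\varepsilon$-optimal toll vector can be computed in time $\mathsf{poly}(m,N,\log K,\log\kappa,\log1/\varepsilon)$.*

*Proof.* After normalizing, let $\eta=1/\lceil11/\varepsilon\rceil$, $\delta=\eta^2/4$ and $\xi=\eta/3$. Take the latencies $\tilde\ell$ of Lemma 3.7, and mark costs with respect to them by a tilde.

By Lemma 2.2, every equilibrium of the original instance that is induced by feasible tolls is also induced by feasible tolls in $[0,1]^E$. Lemma 3.8 therefore gives $\widetilde{\mathrm{OPT}}\le\mathrm{OPT}+5\eta$. Algorithm 1, applied to $\tilde\ell$, returns a state $z=(L,\tau)$ with
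$$1\le D(z)\le1+\delta,\qquad\tilde C(z)\le\mathrm{OPT}+6\eta.\tag{4}$$

We output $(1-\eta)\tau\in\mathcal T$. By Lemma 3.1, the equilibrium for $(\tilde\ell,\tau)$ costs at most $\tilde C(z)$. By Lemma 3.8, every equilibrium for $(\ell,(1-\eta)\tau)$ then costs at most $\mathrm{OPT}+11\eta\le\mathrm{OPT}+\varepsilon$. The running time follows from Proposition 3.6. ∎

**Remark 3.10.** For polynomials with nonnegative rational coefficients, given as coefficient lists, one can choose $K$ and $\kappa$ with polynomial encoding length. Theorem 3.9 therefore covers all such latencies, and in particular BPR functions with arbitrary edge-specific parameters.

## 4 Extensions

### 4.1 Chains of Bundles

A *bundle* consists of one or more internally disjoint directed paths between two terminals. A *chain of bundles* is a series composition of bundles.

**Corollary 4.1.** *On a chain of bundles with latencies satisfying Assumption 2.1 and with toll caps $\theta_e\in[0,\infty]$, an $\varepsilon$-optimal toll vector can be computed in time $\mathsf{poly}(m,N,\log K,\log\kappa,\log1/\varepsilon)$.*

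*Proof.* Every bundle carries the whole demand. A flow is an equilibrium exactly if it is one in every bundle, and costs add over the bundles. Within a bundle, a path behaves as a single edge whose latency and cap are the sums of those of its edges. Apply Theorem 3.9 to every bundle with error $\varepsilon/m$, and distribute each path toll over the edges of the path within their caps. ∎

### 4.2 Heterogeneous Users

Suppose that the demand is split into finitely many classes. Class $i$ has demand $d_i>0$ and minimizes $\ell_e(f_e)+\alpha_i\tau_e$, where $\alpha_i>0$ and $d_i$ are rational [7, 12]. The objective is still the total travel time.

**Theorem 4.2.** *For parallel edges with support constraints and latencies satisfying Assumption 2.1, the conclusion of Theorem 3.9 holds for heterogeneous users, where $N$ now includes the encoding lengths of all $d_i$ and $\alpha_i$.*

*Proof.* Normalize as before, and scale the tolls so that $\min_i\alpha_i=1$. Put $\alpha=\max_i\alpha_i$, and let $\mathrm{OPT}$ be the optimum for homogeneous users.

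In a heterogeneous equilibrium, no used edge has larger latency than a non-tollable edge. The formula of Lemma 2.2 then gives tolls supported in $T$ that induce the same flow for homogeneous users. So the heterogeneous optimum is at least $\mathrm{OPT}$.

Let $\eta=1/\lceil16m\alpha/\varepsilon\rceil$, and compute a state $z=(L,\tau)$ satisfying (4) with $\delta=\eta^2/4$. Put $f=x(z)/D(z)$ and $u_e=\tilde\ell_e(x_e(z))$. Then
$$|u_e-\ell_e(f_e)|\le6\delta\le2\eta^2,\qquad u\cdot f\le\mathrm{OPT}+6\eta.$$
Moreover, $u_e\le L\le2$ on used edges, and $u_e\ge L$ on non-tollable edges.

*Tolls for the fixed latencies $u$.* Order the used edges as $e_1,e_2,\dots$ by nonincreasing $u_e$. Fill them in this order with the classes, taken by nonincreasing $\alpha_i$. This splits $f$ as $\sum_i f^i$. Let $\beta_j$ be the least sensitivity present on $e_j$, and set
$$\sigma_{e_1}=0,\qquad\sigma_{e_{j+1}}=\sigma_{e_j}+(u_{e_j}-u_{e_{j+1}})/\beta_j.$$
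Unused edges receive toll $2$ if they are tollable and $0$ otherwise. Then $\sigma\in[0,2]^E$. A used non-tollable edge has the largest possible value $u_e=L$, so $\sigma$ is supported in $T$.

For class $i$, moving from $e_j$ to $e_{j+1}$ changes $u_e+\alpha_i\sigma_e$ by $(u_{e_j}-u_{e_{j+1}})(\alpha_i/\beta_j-1)$. This change is nonpositive before an edge used by the class, and nonnegative from that edge on. Unused edges cost at least $L\ge u_{e_1}$. Hence $f^i$ uses only minimizers of $u_e+\alpha_i\sigma_e$. Call the minimum $L_i$.

We output $(1-\eta)\sigma$. Let $h=\sum_i h^i$ be any equilibrium for these tolls, and let $\hat L_i$ be the cost it gives to class $i$. Put $\Delta_e=\ell_e(h_e)-u_e$ and $S(h)=\sum_i\alpha_i\,\sigma\cdot h^i$, and define $S(f)$ likewise.

*Payments.* Summing the variational inequalities of all classes, as in Lemma 3.8, gives
$$\eta\,(S(h)-S(f))\ge\Delta\cdot(h-f)\ge-4\eta^2.$$

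*Levels.* Let $\theta\ge2\eta^2$, and suppose that $U=\{e:\Delta_e>\theta\}$ is nonempty. On $U$ we have $h_e>f_e$. So some class $i$ uses an edge $e\in U$ in $h$ and an edge $e'\notin U$ in $f$. Its two optimality conditions yield
$$\Delta_e\le\Delta_{e'}+\eta\alpha_i(\sigma_e-\sigma_{e'})\le\theta+2\alpha\eta.$$
Raising $\theta$ by $2\alpha\eta$ thus removes an edge from $U$. It follows that $\hat L_i-L_i\le\max_e\Delta_e\le2\eta^2+2m\alpha\eta$.

Finally, $\sum_i d_iL_i=u\cdot f+S(f)$ and $S(f)\le2\alpha$. Therefore
$$C(h)=\sum_i d_i\hat L_i-(1-\eta)S(h)\le u\cdot f+2\alpha\eta+2\eta^2+2m\alpha\eta+4\eta\le\mathrm{OPT}+16m\alpha\eta.$$
This is at most $\mathrm{OPT}+\varepsilon$. ∎

## 5 Hardness Beyond Chains of Bundles and Convex Latencies

Users are again homogeneous. Call a latency function *$(K,\kappa)$-smooth* if, on $[0,d]$, it is differentiable with $0\le\ell\le K$ and $1/\kappa\le\ell'\le\kappa$, and $\ell'$ is $\kappa$-Lipschitz. These are the quantitative assumptions of [10].

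We say that a class of instances *requires $q$ queries* if every randomized algorithm that finds an $\varepsilon$-optimal toll with probability at least $2/3$ on each instance makes at least $q$ oracle queries in the worst case. Our bounds hold even if a query returns $\ell_e(x)$ and $\ell'_e(x)$ exactly.

### 5.1 Hiding an Optimal Toll

Fix $\omega\in(0,1]$. Let $\psi_0(u)=20/u$ on $[6-\omega,6]$, and continue $\psi_0$ to $\mathbb R$ by its tangents at the two endpoints. Along the tangent at $u_0$, the product $u\psi_0(u)$ equals $20-20(1-u/u_0)^2$. Thus $u\psi_0(u)\le20$ everywhere, with equality on $[6-\omega,6]$.

For small $\varepsilon$, let $n=\lfloor\omega/\sqrt{20\varepsilon}\rfloor$ and $w=\omega/n$. Divide $[6-\omega,6]$ into $n$ open intervals $J_j=(u_j,u_j+w)$. Let $B(a)=a^2(1-a)^2$ on $[0,1]$ and $B=0$ elsewhere. For $j=1,\dots,n$, put
$$\psi_j(u)=\psi_0(u)+\frac{w^2}{6}\,B\Big(\frac{u-u_j}{w}\Big).$$
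On $[6-\omega,6]$ we have $1/6<\psi_0''<1/3$, and $-1\le B''\le2$ on $[0,1]$. Hence every $\psi=\psi_j$, including $\psi_0$, is continuously differentiable and satisfies
$$0\le\psi''\le1\ \text{ almost everywhere},\qquad-\tfrac45\le\psi'\le-\tfrac59.\tag{5}$$

We also use $\chi(a)=(1+a)/(-1-2a)$. On $[-4/5,-5/9]$ it satisfies
$$\tfrac13\le\chi\le4,\qquad0<\chi'=(1+2a)^{-2}\le81,\qquad\tfrac19\le-1-2a\le\tfrac35.\tag{6}$$

**Lemma 5.1.** *Let $I_0,\dots,I_n$ be instances on the same network, with the same demand and the same single tollable edge. Suppose that:*

1. *There are pairwise disjoint intervals $X_1,\dots,X_n$ such that the latencies of $I_j$ and their derivatives agree with those of $I_0$ outside $X_j$.*
2. *There are constants $c,\bar\tau$ and an affine bijection $u(\cdot)$ with $u([0,\bar\tau])\supseteq[6-\omega,6]$ such that, in each $I_j$, the equilibrium cost under toll $\tau$ is $c-u\psi_j(u)$ at $u=u(\min\{\tau,\bar\tau\})$.*

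*Then any class containing these instances requires $2n/3-1$ queries.*

*Proof.* Let $j\ge1$. At the midpoint of $J_j$ we have $u\psi_j(u)\ge20+5w^2/96>20+\varepsilon$. Outside $J_j$ we have $u\psi_j(u)\le20$. So every $\varepsilon$-optimal toll of $I_j$ satisfies $u(\tau)\in J_j$, and no toll is $\varepsilon$-optimal for two of $I_1,\dots,I_n$.

Consider an algorithm that makes at most $q$ queries. Fix its random bits and run it on $I_0$. The queries meet at most $q$ of the intervals $X_j$. On all other instances $I_j$ the run is identical, and its output is correct for at most one of them. Averaging over the random bits gives $2n/3\le q+1$. ∎

### 5.2 Networks That Are Not Chains of Bundles

Let $P$ be a simple $s$–$t$ path. A *detour* of $P$ is a path from a vertex $a$ of $P$ to a later vertex $a'$ of $P$ that has no edge and no inner vertex on $P$. Its *span* is the edge set of $P[a,a']$. An *obstruction* consists of $P$ and two internally disjoint detours whose spans intersect but are not equal.

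**Lemma 5.2.** *Suppose that every edge of $G$ lies on a simple $s$–$t$ path. If $G$ is not a chain of bundles, then it contains an obstruction.*

*Proof.* Let $H$ be a maximal subnetwork that is a chain of bundles from $s$ to $t$. Decompose $H$ so that every bundle is a single edge or has at least two paths, and call the terminals of the bundles *joints*. Write $a\prec a'$ if $a\ne a'$ and $H$ contains a path from $a$ to $a'$.

Choose a simple $s$–$t$ path $R$ that contains an edge outside $H$. It splits into edges of $H$ and *ears*. An ear is a subpath that meets $H$ exactly in its two end vertices.

We claim that some ear, from $a$ to $a'$, does not satisfy $a'\prec a$. Suppose otherwise. Consider the first ear, from $a$ to $a'$, and let $o$ be the last joint on $R[s,a]$. The path $R[s,a]$ lies in $H$ and contains $o$ and all vertices between $o$ and $a$ in the order $\prec$. Since $R$ is simple, $a'\prec o$. An edge of $H$ or an ear of $R$ that starts at a vertex $\prec o$ ends at a vertex $\prec o$ or at $o$. But $R$ cannot return to $o$, so it never reaches $t$. This contradiction proves the claim.

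Take an ear as in the claim. Suppose first that $a$ and $a'$ are incomparable. Then they are inner vertices of different paths $B_1,B_2$ of one bundle. Let $P$ follow $H$ to this bundle, then $B_1$ to $a$, then the ear, then $B_2$ from $a'$, and finally $H$ to $t$. The unused parts of $B_1$ and $B_2$ are detours. Their spans differ and both contain the ear, so we have an obstruction.

Now suppose $a\prec a'$. Let $P$ be an $s$–$t$ path in $H$ through both vertices. The ear is a detour of $P$; let $S$ be its span. If $S$ consists only of single-edge bundles, or if $S$ is exactly one path of a bundle, then adding the ear to $H$ gives a larger chain of bundles. This is impossible. So $S$ meets a bundle with at least two paths and differs from the part of $P$ in that bundle. Another path of this bundle is the required second detour. ∎

**Theorem 5.3.** *Let $G$ be a network in which every edge lies on a simple $s$–$t$ path and which is not a chain of bundles. There are an edge $e^*$ and constants $K,\kappa$, depending only on $G$, such that the instances on $G$ with $d=20$, $T=\{e^*\}$ and convex $(K,\kappa)$-smooth latencies require $\Omega(\varepsilon^{-1/2})$ queries.*

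*Proof.* Take an obstruction $P,Q_1,Q_2$ with spans $S_1,S_2$, labeled so that $S_2\setminus S_1\neq\emptyset$. Its union contains exactly three $s$–$t$ paths: $P$, the path $P_1$ through $Q_1$, and the path $P_2$ through $Q_2$. Choose $e^*\in S_1\cap S_2$. Put $\beta=1$ if $S_1\setminus S_2\ne\emptyset$, and $\beta=0$ otherwise.

*Construction.* Let $\omega=1$ and $\psi=\psi_j$. Put $p=1+2\beta$ and $q=1+\beta$. For $\tau\ge0$, define
$$v(\tau)=q+\psi(\tau-p),\qquad R=2v(0),\qquad x(\tau)=R-2v(\tau)-\tau.$$
Here $v(0)=q+8+4p/5$ lies in $[9,13]$ and does not depend on $j$. We have $x(0)=0$, and $x'=-1-2\psi'\in[1/9,3/5]$ by (5) and (6). So $x$ is an increasing bijection of $[0,\infty)$, and we can define $\ell$ by
$$\ell(x(\tau))=v(\tau)+\tau+\beta\big(1-x(\tau)/20\big).$$
Then $\ell(0)>0$, and
$$\ell'=\chi(\psi')-\beta/20\in[1/4,4],\qquad\ell''=\chi'(\psi')\,\psi''/x'\in[0,729].$$
In particular, $\ell$ is convex.

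Give the following edge sets the stated total latencies at flow $\zeta$, divided equally among their edges.

| Edge set | $S_1\cap S_2$ | $S_2\setminus S_1$ | $S_1\setminus S_2$ | $Q_1$ | $Q_2$ |
|---|---|---|---|---|---|
| Latency | $\zeta$ | $19\zeta/20$ | $\beta\zeta/20$ | $\ell(\zeta)$ | $R-1+\zeta/20$ |

The remaining edges of $P$ get latency $\zeta$. They lie on all three paths and contribute only a constant to the cost. All edges outside the obstruction get latency $M+\zeta$, where $M$ exceeds the latency of the toll-free path $P_2$ at full load. No equilibrium uses them.

This defines $I_j$. Its latencies are strictly increasing, convex and $(K,\kappa)$-smooth, with constants depending only on $G$. The functions $v$ and $x$ of $I_j$ agree with those of $I_0$ outside $p+J_j$. So the first hypothesis of Lemma 5.1 holds, with $X_j$ the image of $p+J_j$ under the function $x$ of $I_0$.

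*Equilibria.* The function $v$ decreases and reaches zero at some $\bar\tau>p+6$, which does not depend on $j$. For $\tau\le\bar\tau$, put $y=v+\tau$ and $r=x+v=R-y$. Since $y'=1+\psi'>0$, we have $0\le r\le v(0)<20$. Route $v$ on $P$, $x$ on $P_1$, and $20-r$ on $P_2$.

The set $S_2\setminus S_1$ carries $r$, and $S_1\setminus S_2$ carries $20-x$. Omitting the edges common to all three paths, both $P$ and $P_1$ cost $\beta(1-x/20)+y+19r/20$, including the toll. The path $P_2$ costs $\beta(1-x/20)+R-r/20$, which is the same number. So this flow is the equilibrium. For $\tau>\bar\tau$, the equilibrium is the one at $\bar\tau$.

Up to additive constants independent of $j$ and $\tau$, the cost of this flow is
$$-\beta x-r-\tau v\ \equiv\ \beta(2v+\tau)+(v+\tau)-\tau v\ \equiv\ -(\tau-p)(v-q)=-u\psi(u),$$
where $u=\tau-p$. Lemma 5.1 now applies. ∎

Corollary 4.1 and Theorem 5.3 give a complete classification.

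**Corollary 5.4.** *Let $G$ be a single-commodity network in which every edge lies on a simple $s$–$t$ path. Under Assumption 2.1, the toll problem with support constraints on $G$ can be solved in time $\mathsf{poly}(N,\log K,\log\kappa,\log1/\varepsilon)$ if and only if $G$ is a chain of bundles.*

### 5.3 Latencies That Are Almost Convex

**Theorem 5.5.** *There are absolute constants $K,\kappa$ such that the following holds for every fixed $\rho>0$. Consider instances with three parallel edges, one of them tollable, demand $6$, and $(K,\kappa)$-smooth latencies for which $x^\rho\ell_e'(x)$ is nondecreasing. These instances require $\Omega(\varepsilon^{-1/2})$ queries.*

*Proof.* Let $\omega=\min\{1,\rho/1500\}$ and $\psi=\psi_j$. For $\tau\ge0$, put $u=6-\tau$ and
$$v=6-\psi(u),\qquad x=2\psi(u)+u-\tfrac{38}{3},\qquad y=\tfrac{38}{3}-u-\psi(u).$$
Then $v+x+y=6$, and $(v,x,y)=(8/3,0,10/3)$ at $\tau=0$. As functions of $\tau$, we have $x'\in[1/9,3/5]$, $y'>0$ and $v'<0$.

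The tollable edge has latency $\zeta+2/3$, and the second edge has latency $\zeta$. The third has latency $\ell$, defined by $\ell(x(\tau))=y(\tau)$. By (5) and (6), we have $\ell'=\chi(\psi')\in[1/3,4]$ and $\ell''\in[-729,0]$. Moreover, $\ell$ is affine beyond $x(\omega)\le3\omega/5$. Hence, almost everywhere,
$$\zeta\ell''(\zeta)+\rho\,\ell'(\zeta)\ge-\tfrac35\cdot729\,\omega+\tfrac\rho3\ge0.$$
So $\zeta^\rho\ell'(\zeta)$ is nondecreasing. The two affine latencies have this property as well.

The function $v$ reaches zero at some $\bar\tau>\omega$, which does not depend on $j$. For $\tau\le\bar\tau$, send $v$, $y$ and $x$ over the three edges, respectively. Each edge then costs $y$, including the toll, so this flow is the equilibrium. Its cost is
$$6y-\tau v=40-u\psi(u).$$
Beyond $\bar\tau$ the equilibrium does not change. As in the proof of Theorem 5.3, the latencies of $I_j$ differ from those of $I_0$ only on the interval of values $x$ with $u\in J_j$. Lemma 5.1 applies. ∎

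For $\rho=2$, the condition of Theorem 5.5 says that $x\ell_e(x)$ is convex. So this usual hypothesis, which makes the system optimum a convex program, does not suffice for Theorem 3.9.

## 6 Conclusions

On parallel edges with nondecreasing convex Lipschitz latencies, tolls subject to packing constraints can be optimized in time polynomial in the number of bits of accuracy. The non-convexity found in [10] is overcome by working with latencies instead of flows and by discarding the part of the Lagrangian's domain above the multiplier. With toll caps the algorithm extends to chains of bundles, and in the oracle model it extends to no other single-commodity network without redundant edges.

Our lower bounds use oracle access in an essential way. They do not rule out high-precision algorithms on further networks for explicitly given latencies, such as polynomials. We also do not determine the exact query complexity on networks that are not chains of bundles.
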